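# Exact Finite-Sample Ambiguity of Simplex-Structured Post-Nonlinear Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a simplex-structured post-nonlinear mixture, $K$ latent components from the probability simplex are linearly mixed into $M$ channels, and each channel suffers an unknown invertible distortion. An established learning criterion seeks invertible channel-wise functions whose outputs sum to one. Its finite-sample guarantees require smoothness and a function class of bounded complexity, and they control only an average error. We ask how nonlinear a solution can remain, at its worst interior point, if the function class is dropped altogether. For $N$ samples and $3\le K\le M\le K(K-1)/2$, we show that the answer has exact order

$$\frac{\sqrt{\log N}}{N}\exp\sqrt{2\log(M-1)\log N}.$$

Thus continuity and invertibility alone force a uniform error of $N^{-1+o(1)}$, but the factor multiplying $1/N$ outgrows every power of $\log N$. We also determine, for every $M\ge K$, how far the latent components of another model generating the same data can be from the true ones, up to a linear map. The same formula holds with $M-1$ replaced by a nonlinear Perron eigenvalue of the mixing system, which lies in $(1,K-1]$.

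## 1 Introduction

Blind source separation recovers latent components from their mixtures. In hyperspectral unmixing and topic modeling the components are proportions, so they lie in the probability simplex. Allowing each sensor an unknown nonlinear response gives the *simplex-constrained post-nonlinear mixture* (SC-PNM) model.

Yang *et al.* [2] proposed to cancel the responses by learning invertible functions whose outputs sum to one. Lyu and Fu [1] found the range of $M$ in which this criterion identifies the distortions from the whole population. They also gave its first finite-sample analysis, and later analyzed a null-space criterion in the same way [3].

Those analyses rest on generalization theory, and their bounds deteriorate as the function class grows. Without a class restriction, the sample criterion has $MN$ unknown function values and only $N$ equations. All that holds the unknowns together is their ordering within each channel. This work determines how much rigidity the orderings provide.

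**Contributions.**

- **Exact Order of the Residual Nonlinearity.** We give matching upper and lower bounds on the uniform error of the worst solution of the sample criterion. No differentiability is assumed.
- **Exact Order of the Latent Ambiguity.** We give matching bounds on the disagreement between the true model and any other model of the same data. This result does not depend on a learning criterion.
- **Effect of the Number of Channels.** Extra channels strictly worsen the rate of the sum-to-one criterion, even within its identifiable range. They never worsen the rate of the model itself.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. The oscillation of $h$ on $I$ is $\operatorname{osc}(h,I)$, and its total variation is $\operatorname{TV}(h)$. For a tuple of functions, $\boldsymbol u(\boldsymbol y)=[u_1(y_1),\dots,u_M(y_M)]^\top$. Positive constants $c,C$ may change between occurrences. They may depend on the mixing system, the latent density and the margin $\gamma$ below, but not on $N$ or the distortions. "W.h.p." means with probability tending to one as $N\to\infty$, and $N$ is always taken sufficiently large.

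## 2 Background

### 2.1 The SC-PNM Model

The data are

$$\boldsymbol x_\ell=\boldsymbol g(\boldsymbol A\boldsymbol s_\ell),\qquad \boldsymbol s_\ell\in\Delta=\{\boldsymbol s\in\mathbb R^K:\boldsymbol s\ge\boldsymbol 0,\ \boldsymbol 1^\top\boldsymbol s=1\},\qquad \ell\in[N],\tag{1}$$

where $\boldsymbol A\in\mathbb R^{M\times K}$. Each $g_m$ is *invertible*, which throughout means continuous and strictly monotone.

We identify $\boldsymbol s$ with $\boldsymbol z=(s_1,\dots,s_{K-1})$. Then

$$[\boldsymbol A\boldsymbol s]_m=y_m(\boldsymbol z):=\boldsymbol b_m^\top\boldsymbol z+a_{m,K},\qquad \boldsymbol b_m=(a_{m,k}-a_{m,K})_{k<K}.$$

Let $\boldsymbol B$ have rows $\boldsymbol b_m^\top$, and write $\boldsymbol y_\ell=\boldsymbol A\boldsymbol s_\ell$, with entries $y_{m,\ell}$.

**Assumption 1 (Mixing System).** $3\le K\le M$, $\operatorname{rank}\boldsymbol A=K$, and any $K-1$ rows of $\boldsymbol B$ are linearly independent.

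**Assumption 2 (Sampling).** The $\boldsymbol s_\ell$ are i.i.d. Their density is bounded above on $\Delta$, and bounded away from zero on compact subsets of its interior.

For $3\le K\le M$, Assumption 1 holds for almost every $\boldsymbol A$. As in [1], errors are measured away from the boundary. Fix $\gamma\in(0,1/K)$ and set

$$\Delta^\gamma=\{\boldsymbol s\in\Delta:\min_k s_k\ge\gamma\},\qquad I_m^\gamma=y_m(\Delta^\gamma).$$

### 2.2 Prior Work

We study the following criterion:

$$\text{find invertible }f_1,\dots,f_M\quad\text{such that}\quad\boldsymbol 1^\top\boldsymbol f(\boldsymbol x_\ell)=1\quad\text{for all }\ell\in[N].\tag{2}$$

Its purpose is to make each $h_m=f_m\circ g_m$ affine. For generic $\boldsymbol A$ and $3\le K\le M$, the population version achieves this for twice differentiable $h_m$ exactly when $M\le K(K-1)/2$ [1, Theorems 2 and 3]. We will use two algebraic facts from that analysis.

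**Fact 1** ([1, Lemma 1 and proof of Theorem 2]). *Let $3\le K\le M\le K(K-1)/2$. For almost every $\boldsymbol A$, the matrices $\boldsymbol b_m\boldsymbol b_m^\top$ are linearly independent, and $\boldsymbol A^\top\boldsymbol\tau=\boldsymbol 1$ has a solution with no zero entry.*

For finite samples, [1, Theorems 4 and 5] give $\mathbb E\|\boldsymbol h''\|_2^2=O(N^{-1/4})$. They require four bounded derivatives, and restrict $f_m$ to a finite class or to a class of bounded neural networks. The rate in [3] is the same.

With unrestricted $\boldsymbol g$, only the orderings within the channels carry information. Model (1) is therefore related to the nonmetric factor analysis of Kruskal and Shepard [4]. Uniform error bounds from ordinal data have been studied for a different problem, embedding from distance comparisons, by Arias-Castro [5] and by Ellenberg and Jain [6].

### 2.3 Remaining Challenges

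The existing SC-PNM bounds become vacuous as the class grows, so they do not say whether an arbitrarily expressive learner can overfit (2). They have no matching lower bounds. They also concern averages, whereas a guarantee for every interior pixel or document requires uniform control.

## 3 Nonlinearity Removal Without a Function Class

For $q>1$, define

$$\rho_N(q)=\frac{\sqrt{\log N}}{N}\exp\sqrt{2\log q\,\log N}.$$

A solution of (2) remains a solution after rescaling and a suitable shift. We therefore use the scale-invariant error

$$\operatorname{err}(\boldsymbol f)=\frac{\max_m\ \min_{p\text{ affine}}\ \sup_{I_m^\gamma}|h_m-p|}{\max_m\operatorname{osc}(h_m,I_m^\gamma)}.$$

**Theorem 1 (Residual Nonlinearity).** *Let $3\le K\le M\le K(K-1)/2$, and let Assumption 2 hold. For almost every $\boldsymbol A$, w.h.p.,*

$$c\,\rho_N(M-1)\ \le\ \sup_{\boldsymbol f\text{ solves }(2)}\operatorname{err}(\boldsymbol f)\ \le\ C\,\rho_N(M-1).$$

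*The lower bound holds even among solutions for which all difference quotients of $h_m$ lie between $\tau_m/2$ and $3\tau_m/2$, with $\boldsymbol\tau$ from Fact 1.*

The proof is in the appendices. The following heuristic explains the rate. A bump of height $k/N$ in a monotone function of moderate slope has width at least of order $k/N$, so it disturbs about $k$ samples. Each disturbed sample needs compensation from the other $q=M-1$ channels. The most economical choice is a bump $q$ times lower in each of them, and these bumps disturb further samples. Up to a factor $e^{O(j)}$, generation $j$ has

$$\frac{k^j}{j!\,q^{j(j+1)/2}}$$

bumps. The cascade must die out before it uses all $N$ samples, and this limits $k$ to order $N\rho_N(q)$.

Theorem 1 also improves the rate in the metric of [1]. Suppose that, as assumed there, $h_m$ has four bounded derivatives. Apply the interpolation inequality

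$$\|u''\|_\infty\le C\big(\|u\|_\infty+\|u\|_\infty^{1/2}\|u^{(4)}\|_\infty^{1/2}\big)$$

to $u=h_m-p$ on $I_m^\gamma$. Under Assumption 2 this gives $\sup_{I_m^\gamma}|h_m''|^2\le N^{-1+o(1)}$, compared with $N^{-1/4}$ in mean.

Finally, [1] suggests imposing the constraint separately on segments of $K$ channels to restore identifiability when $M$ is large. Theorem 1 shows that segmenting helps within the identifiable range too. For $M>K$, the ratio $\rho_N(M-1)/\rho_N(K-1)$ exceeds every power of $\log N$.

## 4 Ambiguity of the Latent Components

For $M>K$, a single sum-to-one constraint uses only part of the model. We now consider all of it. The relevant quantity is how far one channel can move when the others are constrained. For $\boldsymbol\omega\ge\boldsymbol 0$, let

$$\Phi_m(\boldsymbol\omega)=\max\{\boldsymbol b_m^\top\boldsymbol v:\ |\boldsymbol b_{m'}^\top\boldsymbol v|\le\omega_{m'}\text{ for all }m'\ne m\}.$$

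**Lemma 1 (Eigenvalue of the Mixing System).** *Under Assumption 1, there is a unique number $q_{\boldsymbol A}$ such that $\boldsymbol\Phi(\boldsymbol\omega)=q_{\boldsymbol A}\boldsymbol\omega$ for some $\boldsymbol\omega>\boldsymbol 0$. It does not increase when channels are added. Moreover, $1<q_{\boldsymbol A}\le K-1$, with $q_{\boldsymbol A}=K-1$ if $M=K$.*

**Proof:** We use a standard argument from nonlinear Perron–Frobenius theory [7]. By linear programming duality,

$$\Phi_m(\boldsymbol\omega)=\min\Big\{\sum_{m'\ne m}|\alpha_{m'}|\omega_{m'}:\ \boldsymbol b_m=\sum_{m'\ne m}\alpha_{m'}\boldsymbol b_{m'}\Big\},$$

and finitely many basic solutions suffice in the minimum. Hence $\boldsymbol\Phi$ is continuous, concave, nondecreasing and positively homogeneous.

Let $\kappa\in(0,1)$ be the largest absolute cosine between distinct rows of $\boldsymbol B$. The weights $\omega_m=\|\boldsymbol b_m\|_2$ satisfy $\boldsymbol\Phi(\boldsymbol\omega)\ge\boldsymbol\omega/\kappa$, as is seen by taking $\boldsymbol v=\boldsymbol b_m/(\kappa\|\boldsymbol b_m\|_2)$. So the set

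$$\{\boldsymbol\omega\ge\boldsymbol 0:\ \boldsymbol 1^\top\boldsymbol\omega=1,\ \boldsymbol\Phi(\boldsymbol\omega)\ge\boldsymbol\omega/\kappa\}$$

is nonempty, compact, convex and invariant under $\boldsymbol\Phi/(\boldsymbol 1^\top\boldsymbol\Phi)$. Brouwer's theorem gives an eigenvector $\boldsymbol\omega$ with eigenvalue $q_{\boldsymbol A}\ge1/\kappa$.

If $\omega_m=0$, then $\boldsymbol b_m$ is a combination of other rows of zero weight. By Assumption 1 these rows span $\mathbb R^{K-1}$. Then $\Phi_{m'}(\boldsymbol\omega)=0$ at each coordinate of positive weight, a contradiction. Thus $\boldsymbol\omega>\boldsymbol 0$.

Suppose $\boldsymbol\Phi(\boldsymbol\omega')\ge q'\boldsymbol\omega'$ with $\boldsymbol\omega'>\boldsymbol 0$. Scale so that $\boldsymbol\omega'\le\boldsymbol\omega$ with equality in one coordinate. Comparing in that coordinate gives $q'\le q_{\boldsymbol A}$. This proves uniqueness. It also proves monotonicity, because deleting channels can only increase the remaining $\Phi_m$.

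For $M=K$, $\operatorname{range}\boldsymbol B$ is a hyperplane whose normal $\boldsymbol\tau$ has no zero entry. The weights $1/|\tau_m|$ give the eigenvalue $K-1$. $\square$

For example, if $K=3$ and $\boldsymbol b_m=(\cos\frac{\pi m}{M},\sin\frac{\pi m}{M})$, equal weights give $q_{\boldsymbol A}=1/\cos(\pi/M)$.

Call $(\boldsymbol g',\boldsymbol A',\{\boldsymbol s'_\ell\})$ an *explanation* of the data if it satisfies (1) and Assumption 1 with the same $\boldsymbol x_\ell$. Even a linear mixture leaves a linear ambiguity, which is handled in a separate unmixing stage. We therefore define

$$\operatorname{dist}(\boldsymbol s',\boldsymbol s)=\min_{\boldsymbol Q\in\mathbb R^{K\times K}}\ \max_{\ell:\,\boldsymbol s_\ell\in\Delta^\gamma}\|\boldsymbol Q\boldsymbol s'_\ell-\boldsymbol s_\ell\|_2.$$

**Theorem 2 (Latent Ambiguity).** *Under Assumptions 1 and 2, w.h.p.,*

$$c\,\rho_N(q_{\boldsymbol A})\ \le\ \sup_{\text{explanations}}\operatorname{dist}(\boldsymbol s',\boldsymbol s)\ \le\ C\,\rho_N(q_{\boldsymbol A}).$$

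Here $M$ has no upper bound. Since $q_{\boldsymbol A}>1$, no fixed number of channels removes the superlogarithmic factor. Even so, the proof shows that every explanation recovers the distortions, up to affine maps, with interior $L^1$ error $O(\log^3N/N)$. The largest errors thus occur on a small set, which an average error measure does not detect.

## 5 Conclusions

We determined the exact order of the worst-case interior error for the sum-to-one criterion and for the SC-PNM model itself. Both are governed by the factor by which an error in one channel can be diluted among the others.

The results assume noiseless data and fixed $K$, $M$ and $\gamma$. The lower bounds describe the set of solutions consistent with a given sample. They are not minimax bounds for a distortion fixed before sampling, and a suitably selected solution might do better in that setting. Finding such a selection rule, and treating the boundary of the simplex, are natural next steps.

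## Appendix A: Useful Lemmas

Assumptions 1 and 2 are in force throughout the appendices. Put $\varepsilon=\log^3N/N$, so that $\varepsilon=o(\rho_N(q))$ for each $q>1$. Any two $\boldsymbol b_m$ are linearly independent, so each pair $(y_m,y_{m'})$ has a bounded joint density.

### A.1 Geometry and Sampling

Choose $\delta>0$ such that the closed $3\delta$-neighborhood $\Omega$ of $\Delta^\gamma$ lies in $\operatorname{int}\Delta$. Choose $\delta'\in(\delta,2\delta)$ with $\kappa\delta'<\delta$, where $\kappa$ is as in Lemma 1. Let $I_m\subset I_m^+$ be obtained by extending $I_m^\gamma$ at both ends by $\delta\|\boldsymbol b_m\|_2$ and $\delta'\|\boldsymbol b_m\|_2$, respectively.

Let $\boldsymbol z_m^+$ maximize and $\boldsymbol z_m^-$ minimize $y_m$ on $\Delta^\gamma$. The segment joining the points $\boldsymbol z_m^\pm\pm\delta'\boldsymbol b_m/\|\boldsymbol b_m\|_2$ is mapped onto $I_m^+$ by $y_m$, and into $\operatorname{int}I_{m'}$ by every other $y_{m'}$. Thicken it slightly in the directions orthogonal to $\boldsymbol b_m$. We obtain a compact cylinder $\mathcal P_m\subset\operatorname{int}\Omega$ such that

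- $y_m$ maps the uniform law on $\mathcal P_m$ to the uniform law on $I_m^+$;
- $y_{m'}(\mathcal P_m)\subset\operatorname{int}I_{m'}$ for $m'\ne m$.

The convex body $\mathcal P=\{\boldsymbol z\in\Omega:y_m(\boldsymbol z)\in I_m^+\text{ for all }m\}$ contains $\Delta^\gamma$ and all the $\mathcal P_m$. We write $\|u_m\|_1$ for the norm in $L^1(I_m^+)$, and $\|\boldsymbol u\|_1=\sum_m\|u_m\|_1$.

Split each $I_m^+$ into $n=\lceil1/\varepsilon\rceil$ equal bins. By the Chernoff bound, w.h.p. each bin contains at most $CN\varepsilon$ of the $y_{m,\ell}$. On a bin, $|u_m|$ is at most its mean plus the variation of $u_m$. Hence, for all $u_m$ of bounded variation on $I_m^+$,

$$\frac1N\sum_{\ell:\,\boldsymbol z_\ell\in\mathcal P}|u_m(y_{m,\ell})|\le C\big(\|u_m\|_1+\varepsilon\operatorname{TV}(u_m)\big).\tag{3}$$

Fix $K$ sufficiently small balls in $\Delta^\gamma$ around affinely independent points. W.h.p. each contains at least $cN$ samples. By (3), for any such $\boldsymbol u$ we can pick one sample from each ball with

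$$\|\boldsymbol u(\boldsymbol y_\ell)\|_\infty\le C\Big(\|\boldsymbol u\|_1+\varepsilon\sum_m\operatorname{TV}(u_m)\Big).\tag{4}$$

We call these samples *anchors*. Their latent vectors form a matrix $\boldsymbol S$ with $\|\boldsymbol S^{-1}\|\le C$.

### A.2 Stability of the Functional Equation

For the rest of this appendix, let $\mathcal M\subset[M]$ be a set of channels whose matrices $\boldsymbol b_m\boldsymbol b_m^\top$ are linearly independent. Channel indices range over $\mathcal M$, and $\mathcal R\boldsymbol u=\sum_m u_m\circ y_m$. The next lemma is a closed-range statement for sums of ridge functions, of the type studied by Boman [8].

**Lemma 2.** *The kernel of $\mathcal R:\prod_mL^1(I_m^+)\to L^1(\mathcal P)$ consists of affine tuples, and*

$$\min_{\boldsymbol p\in\ker\mathcal R}\|\boldsymbol u-\boldsymbol p\|_1\le C\|\mathcal R\boldsymbol u\|_{L^1(\mathcal P)}.$$

**Proof:** If $\mathcal R\boldsymbol u=0$, taking the distributional Hessian gives $\sum_m(u_m''\circ y_m)\boldsymbol b_m\boldsymbol b_m^\top=\boldsymbol 0$. So every $u_m''$ vanishes.

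Fix $m$. For $m'\ne m$, choose $\boldsymbol e_{m'}\perp\boldsymbol b_{m'}$ with $\boldsymbol b_m^\top\boldsymbol e_{m'}=1$. Take $\boldsymbol z\in\mathcal P_m$ with $y_m(\boldsymbol z)$ in the left half of $I_m^+$, and take $t_{m'}\in[0,t_*]$. If $t_*$ is small, all points in the following identity lie in $\mathcal P$:

$$\sum_{U\subset\mathcal M\setminus\{m\}}(-1)^{|U|}\,\mathcal R\boldsymbol u\Big(\boldsymbol z+\sum_{m'\in U}t_{m'}\boldsymbol e_{m'}\Big)=\sum_U(-1)^{|U|}u_m\Big(y_m(\boldsymbol z)+\sum_{m'\in U}t_{m'}\Big).$$

The identity holds because $u_{m'}\circ y_{m'}$ is constant along $\boldsymbol e_{m'}$. On the right half of $I_m^+$, use $t_{m'}\in[-t_*,0]$.

Average over the $t_{m'}$. Each term on the right with $U\ne\emptyset$ becomes a convolution with an integrable kernel, which is compact between $L^1$ spaces of bounded intervals. Integrating absolute values over $\mathcal P_m$ gives

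$$\|u_m-\mathcal K_mu_m\|_1\le C\|\mathcal R\boldsymbol u\|_{L^1(\mathcal P)}$$

for a compact operator $\mathcal K_m$.

If the lemma failed, some bounded sequence at distance one from the kernel would have images tending to zero. By the last inequality and compactness, a subsequence would converge to a point of the kernel. This is a contradiction. $\square$

### A.3 Mean Error

**Lemma 3.** *W.h.p. the following holds for all monotone $h_m$, $m\in\mathcal M$, such that $\sum_mh_m(y_{m,\ell})$ does not depend on $\ell$. Let $V=\max_m\operatorname{osc}(h_m,I_m^+)$. There are affine $p_m$, with $\mathcal R\boldsymbol p$ identically equal to that common value, such that*

$$\|\boldsymbol h-\boldsymbol p\|_1\le C\varepsilon V,\qquad cV\le\max_m|p_m'|\le CV.$$

**Proof:** Subtract from each $h_m$ its value at one fixed sample in $\Delta^\gamma$. The common value is then zero.

Let $\bar h_m$ be the piecewise linear interpolant of $h_m$ on the $n$ bins. Monotonicity gives $\|\boldsymbol h-\bar{\boldsymbol h}\|_1\le C\varepsilon V$. Write $\mathbb E_N$ for the sample average. Since $\mathcal R\boldsymbol h$ vanishes on the samples, (3) gives

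$$\mathbb E_N[1_{\mathcal P}|\mathcal R\bar{\boldsymbol h}|]\le C\varepsilon V.$$

A continuous piecewise linear tuple $\boldsymbol w$ on these bins is a combination of hat functions $\phi_{m,j}$, with coefficients of $\ell_1$ norm at most $Cn\|\boldsymbol w\|_1$. Symmetrization and contraction [9], with independent signs $\sigma_\ell$, give

$$\mathbb E\sup_{\|\boldsymbol w\|_1\le1}\big|(\mathbb E_N-\mathbb E)[1_{\mathcal P}|\mathcal R\boldsymbol w|]\big|\le\frac{Cn}{N}\,\mathbb E\max_{m,j}\Big|\sum_\ell\sigma_\ell1_{\mathcal P}(\boldsymbol z_\ell)\phi_{m,j}(y_{m,\ell})\Big|.$$

The summands are bounded by one and have variance $O(\varepsilon)$. By Bernstein's inequality the expected maximum is $O(\log^2N)$, so the right side is $O(1/\log N)$. The supremum is therefore $o(1)$ w.h.p.

Let $\boldsymbol p\in\ker\mathcal R$ be nearest to $\bar{\boldsymbol h}$, and put $\boldsymbol w=\bar{\boldsymbol h}-\boldsymbol p$. By Lemma 2,

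$$\|\boldsymbol w\|_1\le C\,\mathbb E[1_{\mathcal P}|\mathcal R\boldsymbol w|]\le C\varepsilon V+o(1)\|\boldsymbol w\|_1.$$

This proves the first bound. It follows that $\|\boldsymbol p\|_1\le CV$, and so $|p_m'|\le CV$.

W.h.p., just beyond each end of $\mathcal P_m$ there is a sample with $y_{m,\ell}\notin I_m^+$ and $y_{m',\ell}\in I_{m'}$ for all $m'\ne m$. The constraints at these samples, together with monotonicity, give $V\le2M\max_m\operatorname{osc}(h_m,I_m)$. Also, $\operatorname{osc}(h_m,I_m)$ is at most the absolute difference between the means of $h_m$ on the two components of $I_m^+\setminus I_m$. That difference is at most $C|p_m'|+C\varepsilon V$. Hence $V\le C\max_m|p_m'|$. $\square$

## Appendix B: The Upper Bound

We treat both theorems together. Say that a subspace $\mathcal V\subset\mathbb R^M$ has *dilution factor* $q>1$ if

$$\max\{v_m:\ \boldsymbol v\in\mathcal V,\ |v_{m'}|\le1\text{ for all }m'\ne m\}=q\qquad\text{for every }m.\tag{5}$$

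The hyperplane $\boldsymbol 1^\perp$ has factor $M-1$. With $\boldsymbol\omega$ from Lemma 1, $\operatorname{Diag}(\boldsymbol\omega)^{-1}\operatorname{range}\boldsymbol B$ has factor $q_{\boldsymbol A}$.

Put $J=\lceil\sqrt{2\log_qN}\rceil$, so that $\rho_N(q)\asymp Jq^J/N$.

**Proposition 1.** *Fix $\mathcal V$ with dilution factor $q$, and fix $L>0$. There is $C$ such that, w.h.p., $\max_m\sup_{I_m}|u_m|\le C\rho_N(q)$ for every $\boldsymbol u$ with these properties:*

*(a) each $u_m$ is the sum of a monotone function and an $L$-Lipschitz function on $I_m^+$;*

*(b) $\|\boldsymbol u\|_1\le L\varepsilon$;*

*(c) $\boldsymbol u(\boldsymbol y_\ell)$ is within $\ell_\infty$ distance $L\varepsilon$ of $\mathcal V$ whenever $\boldsymbol z_\ell\in\mathcal P$.*

**Proof:** Let $i_0$ be the least integer with $q^{i_0}\ge\log^4N$. Let $i_1=J+k$, where the constant integer $k$ is chosen last. For $i_0\le i\le i_1$, put $w_i=q^i/N$. An *$i$-cell* of channel $m$ is an interval $[jw_i,(j+1)w_i)\subset I_m^+$. There are at most $C/w_i<N$ of them over all channels.

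*Step 1: Expansion.* We claim that there is $c_0>0$, independent of $k$, such that w.h.p. the following holds for all $i_0<i\le i_1$ and all $m$. Let $\mathcal B$ be any family of $r\ge1$ $i$-cells of channel $m$. Let $\mathcal B'$ be any family of

$$r'\le c_0\min\{rq^i,\,1/w_{i-1}\}$$

$(i-1)$-cells. Then some sample in $\mathcal P_m$ has its $m$th coordinate in $\mathcal B$ and no other coordinate in $\mathcal B'$.

By the Chernoff bound, w.h.p. every $i$-cell of channel $m$ receives at least $c_1q^i$ samples from $\mathcal P_m$. This settles $r'=0$.

Now fix $\mathcal B$ and $\mathcal B'$ with $r'\ge1$. Condition on a sample lying in $\mathcal P_m$ and in $\mathcal B$. Since pair densities are bounded, it has another coordinate in $\mathcal B'$ with probability at most $\pi:=C_1r'w_{i-1}$. So the probability that there are at least $c_1rq^i$ such samples, all meeting $\mathcal B'$ in another coordinate, is at most $\pi^{c_1rq^i}$.

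There are at most $(C_2/\pi)^{r'}$ choices of $\mathcal B'$. Choose $c_0$ so small that $\pi\le\min\{1/C_2,e^{-2}\}$ and $r'\le c_1rq^i/4$. Then

$$(C_2/\pi)^{r'}\pi^{c_1rq^i}\le\pi^{c_1rq^i/2}\le e^{-c_1r\log^4N}.$$

Summing over the at most $N^r$ choices of $\mathcal B$, and over $r,r',i,m$, proves the claim.

*Step 2: Growth of level sets.* Put $\lambda_i=3Liw_i$. Let $\nu_i$ count the $i$-cells, over all channels, that contain a point $t\in I_m$ with $|u_m(t)|\ge\lambda_i$.

By (a), each such cell has an adjacent cell throughout which $|u_m|\ge\lambda_i-2Lw_i\ge Lw_i$. Call a cell with this last property *high*. Some channel has at least $\nu_i/(2M)$ high cells. By (b),

$$\nu_iw_i\le2M\varepsilon/w_i\le2M/\log N.\tag{6}$$

Suppose that a sample in $\mathcal P_m$ lies in a high $i$-cell of channel $m$. By (c) and (5), it has another coordinate, necessarily in $I_{m'}$, with

$$|u_{m'}(y_{m',\ell})|\ge\frac{\lambda_i-2Lw_i-L\varepsilon}{q}-L\varepsilon\ge\frac{\lambda_i-3Lw_i}{q}=\lambda_{i-1}.$$

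Take $\mathcal B$ to be the high cells of the channel above, and $\mathcal B'$ to be the cells counted by $\nu_{i-1}$. If $\nu_i\ge1$, the conclusion of Step 1 fails for these families, so its size condition must fail. In view of (6), this means

$$\nu_{i-1}\ge\frac{c_0}{2M}\,q^i\nu_i.$$

*Step 3: Counting.* If $\nu_{i_1}\ge1$, then for a constant $C_3$ independent of $k$,

$$\log_q\nu_{i_0}\ge\frac{i_1^2-i_0^2}{2}-C_3i_1\ge\log_qN+(k-C_3-o(1))J.$$

Here we used $i_0^2=O((\log\log N)^2)=o(J)$. For $k>C_3+1$, this contradicts $\nu_{i_0}<N$. Hence $|u_m|<\lambda_{i_1}\le CJq^J/N$ on $I_m$. $\square$

## Appendix C: The Lower Bound

**Proposition 2.** *Fix $\mathcal V$ with dilution factor $q$, and fix $t_0\in\mathbb R$. W.h.p. there are 3-Lipschitz functions $u_m:\mathbb R\to\mathbb R$ with $\boldsymbol u(\boldsymbol y_\ell)\in\mathcal V$ for all $\ell$, and*

$$u_1(t_0)\ge c\rho_N(q),\qquad\sup|u_m|\le C\rho_N(q),\qquad\|u_m\|_{L^1(\mathbb R)}=o(\rho_N(q)).$$

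The cascade of Section 3 reaches $N^{1-o(1)}$ samples, so its branches collide. We confine each bump to a grid cell, which lets us resolve collisions exactly. We then restore continuity by averaging over shifts of the grid, an idea from Lipschitz extension by random partitions [10].

### C.1 Reductions

The latent density is at most a constant multiple of the standard Gaussian density on $\mathbb R^{K-1}$. By rejection sampling, w.h.p. the samples can be realized as a subset of $O(N)$ i.i.d. standard Gaussian points. It suffices to satisfy the constraints at all these points, so we now call them the samples.

For Gaussian samples, the conditional density of $y_{m'}$ given $y_m$ is uniformly bounded when $m'\ne m$. The same holds for the pair $(y_{m'},y_{m''})$ given $y_m$ when $\boldsymbol b_m,\boldsymbol b_{m'},\boldsymbol b_{m''}$ are linearly independent.

By (5), there are $\boldsymbol v^{(m)}\in\mathcal V$ with $m$th entry $1$ and all other entries at most $1/q$ in modulus. Any two coordinates $m,m'$ can be prescribed by a unique combination of $\boldsymbol v^{(m)}$ and $\boldsymbol v^{(m')}$. Its $\ell_\infty$ norm is at most $C_0=2q/(q-1)$ times the larger prescribed modulus.

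### C.2 A Potential Function

Let

$$\Lambda(x)=\sum_{j\ge0}\frac{x^j}{j!\,q^{j(j+1)/2}}.$$

This is the classical series solution of a pantograph equation [11]. Termwise integration gives, for $x\ge0$,

$$\Lambda(x)=1+\int_0^{x/q}\Lambda(t)\,dt,\qquad\text{and hence}\qquad\Lambda(qx)\le(1+x)\Lambda(x).\tag{7}$$

Set

$$D=Jq^{J+1},\qquad W=D/N\asymp\rho_N(q),\qquad k=\lceil\log_qC_0\rceil+1,\qquad T=ND^{-k-4}.$$

The term $j=J$ shows that $\Lambda(D)\ge q^{J(J+1)/2}\ge N$. For $\eta=q^{-a-1}$,

$$\Lambda(\eta D)\le\sum_j\frac{J^j}{j!}q^{j(J-a)-j^2/2}\le e^Jq^{(J-a)^2/2}\le Ne^Jq^{-(a-1)J+a^2/2}.$$

Since $D=e^{O(J)}$, we can fix $a$ so large that $\Lambda(\eta D)\le T/D^2$.

For a constant $\beta\ge1$ chosen below, define

$$\Psi(r)=\Lambda(\beta N\min\{|r|,W\}),\qquad H=\eta W/\beta.$$

Then $\Psi\ge1$, $\Psi(H)\le T/D^2$, and $\Psi(r)\ge N$ for $|r|\ge W$. By (7),

$$\Psi(C_0r)\le D^k\Psi(r)\ \text{ for all }r,\qquad N\int_0^{|r|/q}\Psi\le\frac{\Psi(r)}{\beta}\ \text{ for }|r|\le W.\tag{8}$$

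### C.3 Construction on a Fixed Grid

Fix $\theta\in[0,W)$, and divide each channel into cells $\theta+[jW,(j+1)W)$. Each sample lies in $M$ cells. To *fill* a cell with value $a$ at one of its points $t$ is to set

$$u_m(y)=\operatorname{sign}(a)\,(|a|-|y-t|)_+$$

on that cell. A filled cell is never changed, and $u_m=0$ on unfilled cells. Begin by filling the cell of $t_0$ in channel 1 with value $H$ at $t_0$.

The construction runs in rounds. Between rounds, each sample is in one of three states:

- *fresh*: none of its cells is filled;
- *waiting*: exactly one is filled, say in channel $m$, and its *residual* is $r_\ell=u_m(y_{m,\ell})$;
- *done*: all its cells are filled, and $\boldsymbol u(\boldsymbol y_\ell)\in\mathcal V$.

Let $F$ be the sum of $\Psi(a)$ over the values $a$ of the filled cells. Let $Z$ be the sum of $\Psi(r_\ell)$ over waiting samples with $r_\ell\ne0$. Put $Y=F+2MZ$.

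Before each round, abort if

1. $Y>T$; or
2. some interval of length $W$ contains the filled-channel coordinates of more than $C_*D$ waiting samples.

Otherwise, if all residuals vanish, stop successfully. If some residual is nonzero, let $\ell_0$ be the first waiting sample with nonzero residual. Its *cluster* is its connected component in the bipartite incidence graph of waiting samples and unfilled cells. Abort, and set $Y=0$, if

3. the cluster has a cycle, or a fresh sample lies in two of its cells.

Otherwise the cluster is a tree, which we process outward from $\ell_0$. If the filled channel of $\ell_0$ is $m$, assign it the vector $r_{\ell_0}\boldsymbol v^{(m)}$. Every other sample, when reached, has exactly two filled cells: its original one and its parent. Assign it the vector from Section C.1 that matches its values in these two channels. In either case, fill the sample's remaining cells at its own coordinates, using the entries of the assigned vector.

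All samples of the cluster are now done. Other waiting samples are unaffected, and fresh samples in newly filled cells become waiting. So the three states are preserved, and the process ends after finitely many rounds. On success, $Y\le T<N$, so

$$\boldsymbol u(\boldsymbol y_\ell)\in\mathcal V\ \text{ for all }\ell,\qquad u_1(t_0)=H,\qquad|u_m|\le W,\qquad\|u_m\|_{L^1(\mathbb R)}\le TW^2.\tag{9}$$

### C.4 Probability of Success

For large $C_*$, abort 2 has probability $o(1)$. Indeed, w.h.p. all coordinates have modulus at most $\log N$, and Chernoff and union bounds apply to the intervals in this range.

Condition on the history at the start of a round. The history reveals the done samples, and only the filled-channel coordinate of each waiting sample. It is unchanged if an unrevealed part of any sample is altered while still avoiding the filled cells. Hence the samples that are not done are conditionally independent. Each is Gaussian, conditioned on its revealed coordinate, if any, and on avoiding filled cells in the other channels.

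The filled cells have total length at most $TW=D^{-k-3}=o(1)$. So the avoidance condition increases densities by a factor of at most two. Since aborts 1 and 2 have not occurred,

$$\#\{\text{waiting samples}\}\le\sum_{\text{waiting}}\Psi(r_\ell)\le CDT.\tag{10}$$

*Step 1: The potential decreases.* Let $\psi=\Psi(r_{\ell_0})$. Completing $\ell_0$ removes $\psi$ from $Z$. Its new cells have values of modulus at most $|r_{\ell_0}|/q$, and add at most $(M-1)\psi$ to $F$. By (8), the fresh samples in these cells add to $Z$, in expectation, at most

$$CN\int_0^{|r_{\ell_0}|/q}\Psi\le C\psi/\beta.$$

The constant is independent of $\beta$. Fix $\beta$ so that this is at most $\psi/4$.

Any other sample in the cluster ends a chain $\ell_0,\ell_1,\dots,\ell_j$ of distinct waiting samples, in which consecutive samples share an unfilled cell. A given sequence is such a chain with probability at most $(CW)^j$. The values $a$ used for $\ell_j$ satisfy $|a|\le C_0^j\max_i|r_{\ell_i}|$, so by (8),

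$$\Psi(a)\le D^{kj}\prod_{i=0}^j\Psi(r_{\ell_i}).$$

A cell receives $O(D)$ fresh samples in expectation, independently of the waiting samples. So a cell of value $a$ adds at most $CD\Psi(a)$ to $Y$ in expectation. By (10), all these cells together add at most

$$CD\psi\sum_{j\ge1}(CD^{k+1}TW)^j=O(\psi/D).$$

The expected change of $Y$ in the round is therefore at most

$$(M-1)\psi-2M\psi+M\psi/2+O(\psi/D)\le-1.$$

Setting $Y=0$ upon abort 3 respects this estimate, since $Y\ge2M\psi$ at the start of the round.

Thus the stopped process $Y$ is a nonnegative supermartingale. Its initial mean is at most $CD\Psi(H)\le CT/D$. Consequently abort 1 has probability $O(1/D)$, and the expected number of rounds is at most $CT/D$.

*Step 2: Cycles are unlikely.* Fix two distinct unfilled cells. We claim that the expected number of samples lying in both is at most $CDW$.

We may assume that the cells belong to different channels $m',m''$. Fresh samples contribute at most $CNW^2=CDW$. A waiting sample can contribute only if its filled channel $m$ differs from both. If $\boldsymbol b_m,\boldsymbol b_{m'},\boldsymbol b_{m''}$ are independent, each such sample contributes at most $CW^2$, for a total of $CDW$. Otherwise $y_m$ is an affine function of $(y_{m'},y_{m''})$, so the revealed coordinate must lie in a prescribed interval of length $CW$. At most $CD$ waiting samples qualify, and each contributes at most $CW$. This proves the claim.

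Grow the cluster one sample at a time. If abort 3 occurs, there is a connected set of waiting samples containing $\ell_0$, and a sample outside that set lying in two of its unfilled cells. By Cayley's formula and (10), the expected number of connected sets of size $j+1$ containing $\ell_0$ is at most

$$\frac{(CDT)^j}{j!}(j+1)^{j-1}(CW)^j\le(C'DTW)^j.$$

Such a set has at most $M(j+1)$ cells. By conditional independence and the claim, the probability of abort 3 in one round is at most

$$\sum_{j\ge0}(C'DTW)^jM^2(j+1)^2\,CDW=O(DW).$$

Over all rounds, its probability is $O(TW)=o(1)$. Hence the construction succeeds with probability $1-o(1)$, uniformly in $\theta$.

### C.5 Averaging Over Grids

Let $\boldsymbol u^\theta$ be the output on success, and zero otherwise. By Fubini's theorem and Markov's inequality, w.h.p. the construction succeeds for at least half of the shifts. Define

$$\boldsymbol u=\frac1W\int_0^W\boldsymbol u^\theta\,d\theta.$$

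Since $\mathcal V$ is a subspace, (9) remains true, except that now $u_1(t_0)\ge H/2$. Note that $TW^2=o(W)$.

Each $u_m^\theta$ is 1-Lipschitz within cells and bounded by $W$. Two points $t,t'$ lie in different cells for at most a fraction $|t-t'|/W$ of the shifts. Therefore

$$|u_m(t)-u_m(t')|\le|t-t'|+2W\cdot\frac{|t-t'|}{W}=3|t-t'|.$$

This proves Proposition 2. $\square$

## Appendix D: Proofs of the Theorems

In both proofs, $t_0$ is the midpoint of $I_1^\gamma$.

### D.1 Proof of Theorem 1

Let $\boldsymbol A$ satisfy Assumption 1 and the conclusions of Fact 1. Take $\mathcal V=\boldsymbol 1^\perp$ and $\rho=\rho_N(M-1)$.

*Upper bound.* Given a solution, apply Lemma 3 with $\mathcal M=[M]$. The tuple $\boldsymbol u=(\boldsymbol h-\boldsymbol p)/V$ satisfies the hypotheses of Proposition 1. So $|h_m-p_m|\le C\rho V$ on $I_m^\gamma$. Since $\max_m|p_m'|\ge cV$, the denominator of $\operatorname{err}(\boldsymbol f)$ is at least $cV$. Hence $\operatorname{err}(\boldsymbol f)\le C\rho$.

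*Lower bound.* Take $\boldsymbol u$ from Proposition 2, put $\alpha=\min_m|\tau_m|/6$, and set

$$h_m(y)=\tau_my+\alpha u_m(y),\qquad f_m=h_m\circ g_m^{-1}.$$

The difference quotients of $h_m$ lie between $\tau_m/2$ and $3\tau_m/2$, so $f_m$ is invertible. Also $\boldsymbol 1^\top\boldsymbol f(\boldsymbol x_\ell)=\boldsymbol\tau^\top\boldsymbol A\boldsymbol s_\ell=1$.

The mean of an affine function on $I_1^\gamma$ equals its value at $t_0$. Thus, for every affine $p$,

$$2\sup_{I_1^\gamma}|h_1-p|\ge\alpha\Big(u_1(t_0)-\frac{1}{|I_1^\gamma|}\int_{I_1^\gamma}u_1\Big)\ge c\rho.$$

The denominator of $\operatorname{err}(\boldsymbol f)$ is bounded, so $\operatorname{err}(\boldsymbol f)\ge c\rho$. $\square$

### D.2 Proof of Theorem 2

Take $\mathcal V=\operatorname{Diag}(\boldsymbol\omega)^{-1}\operatorname{range}\boldsymbol B$ and $\rho=\rho_N(q_{\boldsymbol A})$. Note that $\operatorname{range}\boldsymbol B=\{\boldsymbol A\boldsymbol v:\boldsymbol 1^\top\boldsymbol v=0\}$.

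*Upper bound.* Given an explanation, choose strictly monotone $h_m$ with $h_m(y_{m,\ell})=[\boldsymbol A'\boldsymbol s'_\ell]_m$. They exist because $g_m$ and $g_m'$ are strictly monotone.

Let $\mathcal M$ be any set of $K$ channels. Its matrices $\boldsymbol b_m\boldsymbol b_m^\top$ are linearly independent. Indeed, in a basis formed by $K-1$ of the vectors, the last has no zero entry, so only its matrix has off-diagonal entries.

The corresponding rows of $\boldsymbol B'$ satisfy a linear relation with nonzero coefficients $\tau_m'$. So Lemma 3 applies to $(\tau_m'h_m)_{m\in\mathcal M}$. The resulting slopes satisfy $\sum_{m\in\mathcal M}p_m'\boldsymbol b_m=\boldsymbol 0$. This relation is unique up to scale and has no zero coefficient, so $|p_m'|\ge cV$ for every $m\in\mathcal M$.

Choose one such set for each channel, and put

$$u_m(y)=p_m^{-1}(\tau_m'h_m(y))-y.$$

Then $u_m(y)+y$ is monotone and bounded on $I_m^+$, and $\|\boldsymbol u\|_1\le C\varepsilon$. Since $\boldsymbol 1^\top\boldsymbol s'_\ell=1$, there is a matrix $\widetilde{\boldsymbol A}$ with

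$$\widetilde{\boldsymbol A}\boldsymbol s'_\ell=\boldsymbol A\boldsymbol s_\ell+\boldsymbol u(\boldsymbol y_\ell)\qquad\text{for all }\ell.$$

Choose anchors as in (4), and let $\boldsymbol S'$ collect their vectors $\boldsymbol s'_\ell$. Then $\widetilde{\boldsymbol A}\boldsymbol S'=\boldsymbol A\boldsymbol S+O(\varepsilon)$ has rank $K$, so $\boldsymbol S'$ is invertible. Put $\tilde{\boldsymbol s}_\ell=\boldsymbol S\boldsymbol S'^{-1}\boldsymbol s'_\ell$. These vectors sum to one, and

$$(\boldsymbol A+O(\varepsilon))\,\tilde{\boldsymbol s}_\ell=\boldsymbol A\boldsymbol s_\ell+\boldsymbol u(\boldsymbol y_\ell).$$

For $\boldsymbol z_\ell\in\mathcal P$ the right side is bounded, hence so is $\tilde{\boldsymbol s}_\ell$. For these samples,

$$\boldsymbol u(\boldsymbol y_\ell)=\boldsymbol A(\tilde{\boldsymbol s}_\ell-\boldsymbol s_\ell)+O(\varepsilon).\tag{11}$$

So Proposition 1 applies to $(u_m/\omega_m)_m$. Its conclusion and (11) give $\|\tilde{\boldsymbol s}_\ell-\boldsymbol s_\ell\|_2\le C\rho$ whenever $\boldsymbol s_\ell\in\Delta^\gamma$.

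*Lower bound.* Take $\boldsymbol u$ from Proposition 2, and set $h_m(y)=y+\alpha\omega_mu_m(y)$ with $\alpha=1/(6\max_m\omega_m)$. These are increasing homeomorphisms of $\mathbb R$. Since $\boldsymbol u(\boldsymbol y_\ell)\in\mathcal V$, we have $\boldsymbol h(\boldsymbol y_\ell)=\boldsymbol A\tilde{\boldsymbol s}_\ell$, where

$$\boldsymbol 1^\top\tilde{\boldsymbol s}_\ell=1,\qquad\|\tilde{\boldsymbol s}_\ell-\boldsymbol s_\ell\|_2\asymp\|\boldsymbol u(\boldsymbol y_\ell)\|_\infty\le C\rho.$$

Let $\boldsymbol\Gamma=\frac12(\boldsymbol I+\boldsymbol 1\boldsymbol 1^\top/K)$. For large $N$, the choices

$$\boldsymbol g'=\boldsymbol g\circ\boldsymbol h^{-1},\qquad\boldsymbol A'=\boldsymbol A\boldsymbol\Gamma^{-1},\qquad\boldsymbol s'_\ell=\boldsymbol\Gamma\tilde{\boldsymbol s}_\ell$$

form an explanation, because $\boldsymbol s'_\ell\in\Delta$ and $\boldsymbol B'=2\boldsymbol B$.

Let $e=\operatorname{dist}(\boldsymbol s',\boldsymbol s)$. Absorbing $\boldsymbol\Gamma$ into $\boldsymbol Q$, we have $\|\boldsymbol Q\tilde{\boldsymbol s}_\ell-\boldsymbol s_\ell\|_2\le e$ for some $\boldsymbol Q$ and all samples in $\Delta^\gamma$. By (4), there are anchors with $\tilde{\boldsymbol s}_\ell-\boldsymbol s_\ell=o(\rho)$. Hence $\|\boldsymbol Q-\boldsymbol I\|\le Ce+o(\rho)$. Every sample in $\Delta^\gamma$ therefore satisfies

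$$\|\tilde{\boldsymbol s}_\ell-\boldsymbol s_\ell\|_2\le Ce+o(\rho).$$

W.h.p. one of these samples has $|y_{1,\ell}-t_0|\le\varepsilon$. For it, $u_1(y_{1,\ell})\ge c\rho-3\varepsilon$. It follows that $e\ge c\rho$. $\square$

## References

[1] Q. Lyu and X. Fu, "Identifiability-guaranteed simplex-structured post-nonlinear mixture learning via autoencoder," arXiv:2106.09070, 2021.

[2] B. Yang, X. Fu, N. D. Sidiropoulos, and K. Huang, "Learning nonlinear mixtures: Identifiability and algorithm," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[3] Q. Lyu and X. Fu, "Provable subspace identification under post-nonlinear mixtures," in *Proc. NeurIPS*, 2022.

[4] J. B. Kruskal and R. N. Shepard, "A nonmetric variety of linear factor analysis," *Psychometrika*, vol. 39, pp. 123–157, 1974.

[5] E. Arias-Castro, "Some theory for ordinal embedding," arXiv:1501.02861, 2015.

[6] J. S. Ellenberg and L. Jain, "Convergence rates for ordinal embedding," arXiv:1904.12994, 2019.

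[7] B. Lemmens and R. Nussbaum, *Nonlinear Perron–Frobenius Theory*. Cambridge University Press, 2012.

[8] J. Boman, "On the closure of spaces of sums of ridge functions and the range of the X-ray transform," *Ann. Inst. Fourier*, vol. 34, pp. 207–239, 1984.

[9] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[10] J. R. Lee and A. Naor, "Extending Lipschitz functions via random metric partitions," *Invent. Math.*, vol. 160, pp. 59–95, 2005.

[11] T. Kato and J. B. McLeod, "The functional-differential equation $y'(x)=ay(\lambda x)+by(x)$," *Bull. Amer. Math. Soc.*, vol. 77, pp. 891–937, 1971.
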